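# Convergence Rates of Plug-and-Play Algorithms with a Noisy Guide

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-play (PnP) algorithms with a kernel denoiser converge linearly for inpainting, deblurring and superresolution, and the known rate bounds have the same form for all three. The kernel, however, is computed from a noisy guide image. We ask what this noise does to the rate, and find that it separates the problems. Let $n$ be the number of pixels, $\sigma$ the Gaussian noise level, $h$ the bandwidth, and $\beta=\sigma^2/h^2$. For inpainting and superresolution, halving the error takes $n^{\kappa\beta+o(1)}$ iterations, where $\kappa$ is given by a variational formula. For periodic sampling, the mean squared error after $k$ iterations is $k^{-1/(\kappa\beta)+o(1)}$, and the expected iteration count is infinite below the critical bandwidth $h=\sqrt\kappa\,\sigma$. For deblurring, the count is always at most polylogarithmic. For several classes of blurs we find its exact order, $(\beta\log n/\log\log n)^\nu$, with $\nu$ determined by the zeros of the frequency response. The results hold for both ISTA and ADMM.

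## I. Introduction

PnP reconstruction [1] regularizes an inverse problem by placing a denoiser inside a proximal algorithm. With a kernel denoiser such as nonlocal means (NLM) [2], whose weights are computed once from a guide image, the iteration is affine. Sinha, Kumar, Athalye and Chaudhury [3], building on [4], [5], proved that it is a contraction for inpainting, deblurring and superresolution. They also observed that the contraction factor is very close to one, and that convergence is slow for small bandwidths.

Their analysis takes the guide as given. But the guide is usually the observed image, or an estimate made from it, so it inherits the measurement noise. The contraction factor is therefore a random variable, and this paper determines its size.

We consider measurements $b=A\bar x+\text{noise}$ of an image $\bar x$ on the periodic grid $\Omega=(\mathbb Z/N\mathbb Z)^2$, with $n=N^2$.

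### A. PnP algorithms

Let the denoiser $W$ be self-adjoint for $\langle x,y\rangle_D=x^\top Dy$, and put $H=D^{-1}A^\top A$. The linear parts of scaled PnP-ISTA and of scaled PnP-ADMM, in its Douglas–Rachford variable, are [3]

$$
P=W(I-\gamma H),\qquad R=\tfrac12\Big(I+\big(2(I+\rho H)^{-1}-I\big)(2W-I)\Big).
$$

For symmetric $W$, taking $D=I$ gives the standard algorithms. We fix $\gamma\in(0,2)$ and $\rho>0$, and write $T$ for either operator. We study

$$
\tau=\min\{k:\|T^k\|_D\le 1/2\},\qquad \mathrm{MSE}_k=\frac1n\,\mathbb E\|T^k\|_{\mathrm F}^2 .
$$

The *halving time* $\tau$ is the number of iterations that halves the distance to the limit from every initialization. We will see that it has the same order as $(1-\|T\|_D)^{-1}$. The quantity $\mathrm{MSE}_k$ is the mean squared error per pixel left by a unit white-noise initial error that is independent of the guide.

### B. Contributions

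Put $\beta=\sigma^2/h^2$ and $L_n=\beta\log n/\log\log n$.

1. For inpainting and superresolution with periodic sampling, we find the exact exponents of $\tau$, of its tail, and of $\mathrm{MSE}_k$ (Theorem 1). Convergence is linear for each guide but only polynomial on average.
2. For inpainting with a random mask, we show that the exponent of $\tau$ does not depend on the fraction of observed pixels (Theorem 2).
3. For every finitely supported blur, $\tau$ is at most polylogarithmic in $n$. For the blurs below, our upper and lower bounds match up to constants (Theorems 3 and 4).

| Forward operator | Order of $\tau$ |
|---|---|
| Inpainting or superresolution | $n^{\kappa\beta+o(1)}$ |
| Uniform blur | $L_n^{2}$ |
| Symmetric blur vanishing simply on curves of nonzero curvature | $L_n^{4/3}$ |
| Blur with isolated nondegenerate zeros | $L_n$ |
| Blur with no zeros | $1$ |

### C. Organization

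Section II reviews kernel denoisers and earlier work. Section III introduces the noise model and reduces the problem to a quadratic form. Section IV contains the main results. Two proofs are deferred to the Appendix.

### D. Notation

We write $\mathbf e$ for the all-ones vector, $1_F$ for the indicator of $F$, and $\|\cdot\|$ for the Euclidean norm. Pixel distances are in the maximum norm. Constants $c,C>0$ may change between occurrences. They may depend on the fixed operators and algorithmic parameters, but not on $N$, $h$, $\sigma$ or the guide. We write $f\asymp f'$ if $cf'\le f\le Cf'$. "With high probability" means with probability tending to one as $n\to\infty$.

## II. Background

### A. Kernel denoiser

Let $\Pi$ be an $a\times a$ patch containing the origin, and let $\Theta=\{-w,\dots,w\}^2$, $w\ge1$, be the search window. Distinct pixels with $p-q\in\Theta$ form an *edge*, written $p\sim q$. For a guide $u$, define

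$$
d_u(p,q)^2=\sum_{z\in\Pi}(u_{p+z}-u_{q+z})^2,\qquad
K_{pq}=\mathrm{Hat}(p-q)\,e^{-d_u(p,q)^2/2h^2},
$$

where $\mathrm{Hat}(z)=\prod_{i=1,2}(1-|z_i|/(w+1))_+$. The matrix $K$ is positive semidefinite [1], [3].

Let $D_0=\mathrm{diag}(K\mathbf e)$. NLM is $W=D_0^{-1}K$, used with $D=D_0$. The symmetric denoiser DSG-NLM [1], used with $D=I$, divides $D_0^{-1/2}KD_0^{-1/2}$ by its largest row sum and then increases the diagonal until all rows sum to one. Our results apply to both. In each case $W$ is stochastic and self-adjoint for $\langle\cdot,\cdot\rangle_D$, its spectrum lies in $[0,1]$, and

$$
1\le D_{pp}\le|\Theta|,\qquad W_{pq}\asymp K_{pq}\quad(p\ne q). \tag{1}
$$

### B. Prior work

If $\lambda_2$ is the second eigenvalue of $W$ and $\mu$ is the sampling rate, then [3, Thm. 5] gives

$$
\|P\|_D^2\le 1-(1-\lambda_2^2)\,\gamma(2-\gamma)\,\mu/\|D\| .
$$

The ADMM bounds in [3] also rest on the spectral gap. Testing with $\cos(2\pi p_1/N)$ shows that $1-\lambda_2\le C/n$ for every guide. These bounds therefore never certify fewer than order $n$ iterations. Later work treats the stability of unscaled iterations [6] and contractivity with learned kernels [7], [8]. To our knowledge, the effect of guide noise on the rate has not been analyzed.

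Our methods have several sources.

- NLM is studied as a random walk on patches in [9], [10].
- For independent conductances with a heavy tail at zero, Flegel [11] showed that one nearly isolated site determines the lowest eigenvalue. This is the model for our traps, and the path argument in Theorem 2 is of the kind used in [11], [12].
- Theorem 3 is an estimate of Lifshitz-tail type. The dependence of such estimates on the zero set of a symbol was established by Klopp and Wolff [13] for independent potentials in two dimensions; see also [14].
- Theorem 4 uses the Donoho–Stark argument [15], the Stein–Tomas splitting and Knapp's example [16].

Those results do not apply directly here. Our weights are dependent, and a trap must support a possibly sign-changing null vector of $A$.

### C. A motivating example

Take a flat guide with one spike of height $\sigma\sqrt{2\log n}$, roughly the largest of $n$ noise samples. Every weight joining the spike to another pixel is at most $n^{-\beta}$. If that pixel is unobserved, an error there persists for at least order $n^\beta$ iterations. A blur, in contrast, annihilates no finitely supported image, so slow convergence requires many such pixels together. Section IV makes both observations precise.

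## III. PnP with a Noisy Guide

**Assumption 1.** $A=SB$, where $B$ is convolution with a fixed, finitely supported kernel $g\ge0$ of sum one. The mask $S\ne0$ is a diagonal $0/1$ matrix with period $s$ in both directions, and $s$ divides $N$.

Inpainting is the case $B=I$, and deblurring is the case $S=I$.

**Assumption 2.** The guide is $u=u^0+\sigma M\xi$, where $\sigma>0$ and:

1. $\xi$ is standard white Gaussian noise;
2. $u^0$ is deterministic and $d_{u^0}(p,q)\le\Lambda h$ on all edges, with $\Lambda$ independent of $N$;
3. $M$ is a fixed finite-range operator with distinct rows that commutes with translations by $s\mathbb Z^2$.

Any bounded image is an admissible $u^0$. The choice $M=I$ covers a noisy side image, and the guide $u=b$ in deblurring. Other choices cover bilinear or bicubic interpolation of subsampled data. We regard $A$ and $M$ also as operators on $\mathbb Z^2$. Below, $o(1)$ terms and the meaning of "large" may depend on $\beta$ and $\Lambda$.

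Define

$$
\mathcal E(x)=\sum_{p\sim q}K_{pq}(x_p-x_q)^2+\|Ax\|^2,
$$

with each edge counted once, and let $\eta_1\le\dots\le\eta_n\le C$ be its eigenvalues. The restricted nullity property of [3] says that $\eta_1>0$. The following lemma is proved in Appendix A.

**Lemma 1.** *Let $\|A\|\le1$ and $A\mathbf e\ne0$. For every guide:*

*(a) $\|x\|_D^2-\|Tx\|_D^2\ge c\,\mathcal E(x)$ for all $x$;*

*(b) if $Ax=0$, then $\|x-Tx\|_D\le C\|x-Wx\|_D$;*

*(c) $\tau\asymp(1-\|T\|_D)^{-1}\asymp1/\eta_1$.*

For $t\ge1$, call an edge *$t$-weak* if $K_{pq}<1/t$. Put $\varrho_t=\sqrt{2\log t/\beta}$. On edges we have $|d_u-\sigma d_{M\xi}|\le\Lambda h$ and $(w+1)^{-2}\le\mathrm{Hat}\le1$. Hence, for some $\Lambda'$ depending only on $\Lambda,\beta,w$,

$$
d_{M\xi}(p,q)\ge\varrho_t+\Lambda'\ \Longrightarrow\ \{p,q\}\text{ is }t\text{-weak}\ \Longrightarrow\ d_{M\xi}(p,q)\ge\varrho_t-\Lambda'. \tag{2}
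$$

Let $r$ be $s$ plus the radius of the support of $g$. A pixel is *$t$-bad* if it lies within distance $r$ of an endpoint of a $t$-weak edge.

A set is *connected* if its points can be joined within it by steps of length at most $w+2r$. At most $C^j$ connected sets of size $j$ contain a given pixel, as one sees by traversing a spanning tree. The components of the bad set are called *clusters*. Both $\mathcal E(x)$ and $\|Ax\|^2$ are additive over vectors supported on different clusters.

**Lemma 2.** *(a) If $x'$ is the restriction of $x$ to the pixels that are not $t$-bad, then $\|x'\|^2\le Ct\,\mathcal E(x)$.*

*(b) For large $t$ and every set $F$, the probability that all pixels of $F$ are $t$-bad is at most $t^{-c|F|/\beta}$.*

*Proof.* (a) Suppose $p$ is not bad, and choose a sampled pixel $z$ within distance $s$ of it. Then

$$
x_p=(Ax)_z+\sum_qg_{z-q}(x_p-x_q).
$$

Each difference telescopes along a path of bounded length in the ball of radius $r$ about $p$, where all edge weights are at least $1/t$. Square and sum over $p$. Each term of $\mathcal E$ is used a bounded number of times.

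(b) By (2), if $p$ is bad, then $|\xi_q|\ge c\varrho_t$ for some $q$ within distance $C$ of $p$. This has probability at most $t^{-c/\beta}$. The set $F$ contains at least $c|F|$ pixels whose neighborhoods of radius $C$ are disjoint, and the corresponding events are independent. ∎

For a nonzero, finitely supported $x$ on $\mathbb Z^2$, let $\partial x$ be the set of edges with $x_p\ne x_q$. Call $x$ a *$t$-trap* if all these edges are $t$-weak.

**Definition 1.** Set

$$
\mathrm{cost}(x)=\min\big\{\|v\|^2:\ d_{Mv}(p,q)\ge1\text{ on }\partial x\big\},\qquad
\kappa(A)=\sup_{Ax=0}\frac1{\mathrm{cost}(x)},
$$

where the supremum is over nonzero, finitely supported $x$.

Since $d_{Mv}\le2\|M\|\|v\|$, all costs are bounded below by a positive constant. They are finite because $M$ has distinct rows, so a large multiple of a generic $v$ is feasible.

Suppose $S\ne I$. On a square of side $L$, the system $Ax=0$ has $L^2$ unknowns and at most $\mu L^2+CL$ equations, with $\mu<1$. Finitely supported null vectors therefore exist, and $0<\kappa(A)<\infty$.

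**Lemma 3.** *Fix $x$. As $t\to\infty$, the probability that a given $s\mathbb Z^2$-translate of $x$ is a $t$-trap is $t^{-\mathrm{cost}(x)/\beta+o(1)}$, uniformly in the translate and in large $N$.*

*Proof.* The event depends on a subvector $\xi'$ of $\xi$ of fixed dimension. By (2), it implies $\|\xi'\|^2\ge(\varrho_t-\Lambda')^2\,\mathrm{cost}(x)$, and the chi-square tail gives the upper bound.

Conversely, let $v$ attain the cost. By (2), the event contains the unit ball centered at $(\varrho_t+\Lambda'+2\|M\|)v$. This ball has Gaussian measure $\exp(-(1+o(1))\varrho_t^2\|v\|^2/2)$. ∎

## IV. Contraction Factor

### A. Inpainting and superresolution

Let Assumptions 1 and 2 hold with $S\ne I$, and put

$$
\kappa=\kappa(A),\qquad \alpha=\frac1{\kappa\beta}=\frac{h^2}{\kappa\sigma^2}.
$$

We first show that slow modes are no more frequent than the cheapest traps.

**Lemma 4.** *For every $\varepsilon>0$, and all large $N$ and $t$,*

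$$
\mathbb E\,\#\{i:\eta_i<1/t\}\le n\,t^{-\alpha+\varepsilon}.
$$

*Proof.* Fix $\delta\in(0,1/2)$ and form the clusters of $t^\delta$-bad pixels. By Lemma 2(b), we can fix $m$ so that a given pixel lies in a cluster of size at least $m$ with probability at most $C^mt^{-\alpha}$. For large $N$, smaller clusters and their neighborhoods can be identified with subsets of $\mathbb Z^2$.

Consider pairs $(F,\Gamma)$, where $F$ is connected, $|F|<m$, and $\Gamma$ is a set of edges meeting $F$. Up to translations by $s\mathbb Z^2$, there are finitely many. With each pair associate the form

$$
y\mapsto\|Ay\|^2+\sum_{p\sim q,\ \{p,q\}\notin\Gamma}(y_p-y_q)^2,\qquad \operatorname{supp}y\subset F.
$$

Those forms that are positive definite are at least $c_m\|y\|^2$, for a common $c_m>0$. Each remaining form vanishes at some $y\ne0$, which satisfies $Ay=0$ and $\partial y\subset\Gamma$. Choosing one such $y$ per pair gives a finite list of null vectors.

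Call a cluster *exceptional* if it has at least $m$ pixels, or if it supports a translate of a listed vector that is a $t^{1-2\delta}$-trap. Every listed vector has cost at least $1/\kappa$. By Lemma 3, the expected number of pixels in exceptional clusters is at most

$$
n\,t^{-(1-2\delta)\alpha+o(1)}. \tag{3}
$$

For any other cluster $F$, let $\Gamma$ consist of the $t^{1-2\delta}$-weak edges meeting $F$. The associated form must be positive definite. Hence $\|y\|^2\le c_m^{-1}t^{1-2\delta}\mathcal E(y)$ for $y$ supported on $F$.

Now let $x$ vanish on the exceptional clusters. Write $x=x'+x''$, where $x''$ is its restriction to the bad pixels. Lemma 2(a) gives $\|x'\|^2\le Ct^\delta\mathcal E(x)$, so

$$
\mathcal E(x'')\le2\mathcal E(x)+C\|x'\|^2\le Ct^\delta\mathcal E(x).
$$

Additivity over clusters gives $\|x''\|^2\le Cc_m^{-1}t^{1-\delta}\mathcal E(x)$. Thus $\|x\|^2\le t\,\mathcal E(x)$ for large $t$.

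By the min–max principle, the number of eigenvalues below $1/t$ is at most the number of pixels in exceptional clusters. Take $\delta$ small in (3). ∎

**Theorem 1.** *For every $\varepsilon>0$ there are $N_0,t_0$ such that, for $N\ge N_0$ and $t,k\ge t_0$,*

$$
1-e^{-nt^{-\alpha-\varepsilon}}\le\Pr(\tau>t)\le n\,t^{-\alpha+\varepsilon}, \tag{4}
$$

$$
k^{-\alpha-\varepsilon}\le\mathrm{MSE}_k\le k^{-\alpha+\varepsilon}. \tag{5}
$$

*In particular, $\log\tau/\log n\to\kappa\sigma^2/h^2$ in probability. For each sufficiently large fixed $N$, the mean $\mathbb E\tau$ is finite if $h^2>\kappa\sigma^2$ and infinite if $h^2<\kappa\sigma^2$.*

*Proof.* We absorb constant factors by adjusting $\varepsilon$. The upper bound in (4) follows from Lemmas 1(c) and 4 and Markov's inequality.

Let $s_1\ge s_2\ge\cdots$ be the singular values of $T$ in the $D$-inner product. Lemma 1(a), (1) and the min–max principle give $s_i^2\le1-c\eta_i$. By (1) and Hölder's inequality for Schatten norms,

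$$
\|T^k\|_{\mathrm F}^2\le C\sum_is_i^{2k}\le C\,\#\{i:\eta_i<k^{\delta-1}\}+Cn\,e^{-ck^\delta}.
$$

For small $\delta>0$, Lemma 4 gives the upper bound in (5).

For the lower bounds, fix a null vector $x$ with $\mathrm{cost}(x)/\beta<\alpha+\varepsilon/2$. It has at least $c_xn$ translates with disjoint supports whose trap events involve disjoint noise samples. By Lemma 3, these are independently $t$-traps with probability at least $t^{-\alpha-\varepsilon/2}$ for large $t$.

A translate $y$ that is a $t$-trap satisfies $\mathcal E(y)\le C\|y\|^2/t$. Its presence forces $\tau\ge ct$, which proves the lower bound in (4).

Since $(y-Wy)_p=\sum_qW_{pq}(y_p-y_q)$, it also satisfies $\|y-Wy\|_D\le C\|y\|_D/t$. By Lemma 1(b) and $\|T\|_D\le1$,

$$
\|y-T^ky\|_D\le Ck\|y\|_D/t.
$$

Taking $t=2Ck$ gives $\|T^ky\|\ge c\|y\|$. The translates are orthogonal, so $\|T^k\|_{\mathrm F}^2$ is at least a constant times the number of traps among them. Taking expectations proves the lower bound in (5).

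The last two assertions follow from (4), by taking $t=n^{1/\alpha\pm\delta}$ and by integrating in $t$, respectively. ∎

For white guide noise and a large window, $\kappa$ is close to one.

**Proposition 1.** *Let $M=I$ and $J=\lfloor w/a\rfloor\ge1$. If $A$ has a nonzero null vector supported in an $a\times a$ square, then*

$$
1\le\kappa(A)\le1+\frac1{2J(J+1)}.
$$

*This covers inpainting, the operator $A=0$, and $2\times$ superresolution with a blur that fits in a patch. In the first two cases, $a=1$ gives exactly $\kappa=|\Theta|/(|\Theta|-1)$.*

*Proof.* Write the square as $z-\Pi$, and let $v$ be the unit impulse at $z$. Then $d_v(p,q)\ge1$ whenever $p$ is in the square and $q\ne p$. Hence $\kappa\ge1$.

For the upper bound, take any $x$ and let $p$ be the lexicographically largest point of its support. There are $j=2J(J+1)$ lexicographically positive offsets $z_i\in a\mathbb Z^2\cap\Theta$. The edges $\{p,p+z_i\}$ lie in $\partial x$, and the $j+1$ patches at their endpoints are disjoint. If a feasible $v$ has norms $v_0,\dots,v_j$ on these patches, then $v_0+v_i\ge1$. Averaging gives

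$$
1\le v_0+\frac1j\sum_{i=1}^jv_i\le\sqrt{1+1/j}\;\|v\|.
$$

For inpainting, an impulse at a missing pixel is a null vector. For $2\times$ superresolution, identify images with Laurent polynomials and take $x=z_1g(-z_1,z_2)$. The product $gx$ is odd in $z_1$, so its coefficients on $2\mathbb Z^2$ vanish.

Finally, let $a=1$, so that $2j=|\Theta|-1$. For an impulse $x$, the same argument applies to all $2j$ neighbors and gives $\mathrm{cost}(x)\ge2j/(2j+1)$. Equality holds with $v$ equal to $2j/(2j+1)$ at the impulse and $-1/(2j+1)$ at its neighbors. If the support has two or more points, its largest and smallest points give disjoint sets of patches. Then $\mathrm{cost}(x)\ge2j/(j+1)\ge1$, so the impulse is optimal. ∎

For example, inpainting with $5\times5$ patches and a $21\times21$ window has $1\le\kappa\le13/12$.

We next treat random masks, which are used in the experiments of [3]. Let $\kappa_0=\kappa(0)$.

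**Theorem 2.** *Let Assumption 2 hold. Consider inpainting in which the pixels are observed with probability $\mu\in(0,1)$, independently of each other and of $\xi$. Then $\log\tau/\log n\to\kappa_0\beta$ in probability.*

*Proof.* For the lower bound, repeat the argument for (4), requiring also that the support of the translate be unobserved. This changes its probability by a constant factor.

For the upper bound, put $t=n^{\kappa_0\beta+\varepsilon}$ and $\ell=\lceil\log^2n\rceil$, and delete all $t$-weak edges from the graph. We claim that, with high probability, every remaining component $F$ has at least $\ell$ pixels. Fix a large integer $m$.

If $|F|<m^2$, then $1_F$ is a $t$-trap with one of finitely many shapes. By Lemma 3, this occurs with probability at most $nt^{-1/(\kappa_0\beta)+o(1)}\to0$.

If $m^2\le|F|<\ell$, then $F$ meets at least $m$ rows or at least $m$ columns. Each contains a pixel of $F$ adjacent to the complement, and that pixel is $t$-bad. These pixels are within distance $w\ell$ of one another. By Lemma 2(b), the probability is at most $n(C\ell^2)^mt^{-cm/\beta}$, which tends to zero for large $m$. The claim follows.

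Given $\xi$, choose for each pixel $p$ a tree on $\ell$ pixels that contains $p$ and has no weak edge. Except with probability at most $n(1-\mu)^\ell\to0$, each tree contains an observed pixel $z$. Along the path from $p$ to $z$,

$$
x_p^2\le2x_z^2+2\ell t\sum_{\{q,q'\}\in\text{path}}K_{qq'}(x_q-x_{q'})^2 .
$$

Each pixel or edge is used by at most $C\ell^2$ paths. Hence $1/\eta_1\le C\ell^3t$, and Lemma 1(c) completes the proof. ∎

### B. Deblurring

Now let $A=B$ and $M=I$. The rate depends on how nearly the blur can annihilate a sparse image.

**Definition 2.** The blur has *order* $\nu>0$ if the following hold on $\mathbb Z^2$.

**(U)** For all $k\ge1$, all sets $F$ with $|F|\le k$, and all finitely supported $x$,

$$
\|x\|^2\le Ck^\nu\|Bx\|^2+Ck^{3\nu/4}\|x1_{F^c}\|^2 .
$$

**(L)** For all large $k$, some $x\ne0$, whose support has size and diameter at most $k$, satisfies $\|Bx\|^2\le Ck^{-\nu}\|x\|^2$.

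**Theorem 3.** *If (U) holds, then $\tau\le CL_n^\nu$ with high probability. If (L) holds, then $\tau\ge cL_n^\nu$ with high probability.*

*Proof.* Assume (U). For a constant $C_1$ to be chosen, put

$$
k=\lceil C_1L_n\rceil,\qquad t=k^{\nu/8},\qquad \ell=\lceil\log k\rceil,\qquad L=\lceil k^{2\nu}\rceil .
$$

These scales are all much smaller than $N$. Let $U$ be the union of the clusters of $t$-bad pixels that have size at least $\ell$.

*Step 1: control outside $U$.* Split $x=x'+x''$ as in Lemma 2(a). For each cluster $F$ of size less than $\ell$, (U) gives $\|x1_F\|^2\le C\ell^\nu\|B(x1_F)\|^2$. Summing and using additivity,

$$
\|x1_{U^c}\|^2\le\|x'\|^2+C\ell^\nu\|Bx''\|^2\le C\ell^\nu t\,\mathcal E(x). \tag{6}
$$

The last step uses $\|Bx''\|\le\|Bx\|+\|x'\|$ and Lemma 2(a).

*Step 2: $U$ is sparse.* Suppose a square $Q$ of side $L$ contains at least $k$ pixels of $U$. Go through the clusters of $U$ that meet $Q$, keeping whole clusters while their total size stays below $k$. From the next cluster, keep a connected subset that meets $Q$ and whose size is the larger of $\ell$ and the remaining deficit. This gives disjoint connected bad sets, each meeting $Q$ and of size at least $\ell$, with total size $j\ge k$.

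For given $Q$ and $j$, there are at most $2^j$ lists of sizes. There are at most $L^{2j/\ell}\le C^j$ choices of roots in $Q$, and at most $C^j$ choices of shapes. By Lemma 2(b), the probability that such a square exists is at most

$$
n\sum_{j\ge k}\big(Ct^{-c/\beta}\big)^j\le n\,e^{-c'k\log k/\beta}
$$

for large $n$. Since $k\log k/\beta\sim C_1\log n$, this tends to zero when $C_1$ is large enough.

*Step 3: averaging over squares.* Suppose no such square exists. Apply (U) to $x1_Q$ with $F=U\cap Q$, and sum over all $n$ squares $Q$ of side $L$. Each pixel lies in $L^2$ squares. Each stencil of $B$ lies inside at most $L^2$ squares and is cut by at most $CL$ squares, so

$$
\sum_Q\|B(x1_Q)\|^2\le L^2\|Bx\|^2+CL\|x\|^2 .
$$

Dividing by $L^2$ and using (6),

$$
\|x\|^2\le Ck^\nu\|Bx\|^2+\frac{Ck^\nu}{L}\|x\|^2+Ck^{7\nu/8}\ell^\nu\,\mathcal E(x).
$$

For large $n$, the middle term is absorbed on the left. Hence $1/\eta_1\le Ck^\nu$, and Lemma 1(c) gives the upper bound.

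*Lower bound.* Assume (L). Put $k=\lfloor c_1L_n\rfloor$ and $t=k^\nu$, and take $x$ from (L). Label pixels by their residues modulo $w+1$, using labels $\chi(p)\in\{1,\dots,(w+1)^2\}$. The endpoints of an edge have different labels. Consider the event

$$
0\le\xi_p-2\varrho_t\chi(p)\le1\quad\text{for all }p\in\operatorname{supp}x+\Theta .
$$

On this event, $d_\xi\ge2\varrho_t-1$ on $\partial x$. By (2), $x$ is a $t$-trap for large $n$, and so $\eta_1\le Ck^{-\nu}$.

The event involves at most $|\Theta|k$ samples. Its probability is at least $e^{-Ck\log k/\beta}$, which exceeds $n^{-1/2}$ for small $c_1$. There are at least $cn/k^2$ translates involving disjoint samples, so one of them occurs with high probability. ∎

It remains to compute the order. Let $\hat g(\omega)=\sum_pg_pe^{-ip\cdot\omega}$, and let $\mathcal Z$ be its zero set in the frequency torus. The *order of contact* at a point of a smooth curve is the order to which the distance from its tangent line vanishes there. It equals two when the curvature is nonzero.

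**Theorem 4.** *Every blur in Assumption 1 satisfies (U) for some finite $\nu$. If $\mathcal Z$ is empty, then $\tau\le C$ for every guide. If $\mathcal Z$ is nonempty, the following hold.*

1. *If $\hat g$, viewed as a map into $\mathbb R^2$, has an invertible Jacobian on $\mathcal Z$, the order is $1$.*
2. *If $g$ is even, $\nabla\hat g\ne0$ on $\mathcal Z$, and the largest order of contact of $\mathcal Z$ is $m<\infty$, the order is $2m/(m+1)$.*
3. *A uniform $l\times l$ blur, $l\ge2$, has order $2$.*

The proof is in Appendix B.

**Remark 1.** All three cases occur within a $3\times3$ stencil.

- The average over $\{(0,0),(1,0),(0,1)\}$ has nondegenerate zeros at $\pm(2\pi/3,-2\pi/3)$, so $\tau\asymp L_n$.
- The five-point cross average vanishes where $c_1+c_2=-1/2$, with $c_i=\cos\omega_i$. Its gradient is nonzero there, and the curvature is a nonzero multiple of $(c_1+c_2)(1-c_1c_2)\ne0$. Hence $\tau\asymp L_n^{4/3}$.
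- The full $3\times3$ average has $\tau\asymp L_n^2$.

### C. Discussion

The spectral gap describes mixing across the whole image, whereas the slow modes found here are local. The bounds of [3] thus overestimate $\tau$ by a factor of at least $n^{1-o(1)}$ for deblurring. For the other two problems they overestimate it by a power of $n$ whenever $h^2>\kappa\sigma^2$.

What separates the problems is the existence of a finitely supported null vector. Discarding any nonempty periodic set of measurements from a blurred image, however sparse, changes $\tau$ from at most polylogarithmic to a power of $n$.

The results are asymptotic, and their constants may be large for practical patch sizes. They also use the Gaussian tails of the noise. If the guide is clipped to $[0,1]$, Lemma 2(a) caps $\tau$ at $Ce^{a^2/2h^2}$ under Assumption 1. Guides produced by nonlinear warm-up iterations are not covered, nor is unscaled PnP with nonsymmetric NLM.

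## V. Conclusion

Noise in the guide separates inverse problems that the contraction theory treats alike. With missing measurements, the iteration count is a power of the image size, with exponent $\kappa\sigma^2/h^2$. With blur alone it is at most polylogarithmic, and the zeros of the frequency response determine its order in the cases of Theorem 4. The exact order for other singular zero sets, and the finiteness of $\mathbb E\tau$ at $h^2=\kappa\sigma^2$, remain open.

## Appendix

### A. Proof of Lemma 1

In this proof, all norms and inner products are those of $D$. Put $Y=I-W$. Both $Y$ and $H$ are self-adjoint with spectrum in $[0,1]$. By (1),

$$
\langle x,(Y+H)x\rangle\asymp\mathcal E(x),\qquad \eta:=\lambda_{\min}(Y+H)\asymp\eta_1>0 .
$$

(a) Write $\delta=\|x\|^2-\|Tx\|^2$. For ISTA, put $y=x-\gamma Hx$. Then

$$
\delta\ge\gamma(2-\gamma)\langle x,Hx\rangle+\langle y,Yy\rangle,\qquad
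\langle x,Yx\rangle\le2\langle y,Yy\rangle+8\langle x,Hx\rangle ,
$$

which proves the claim.

For ADMM, put $Z=\rho H(I+\rho H)^{-1}$ and $y=x-2Yx$, so that $Rx=\frac12(x+y-2Zy)$. The parallelogram law gives

$$
\delta=2\langle x,Y(I-Y)x\rangle+2\langle y,Z(I-Z)y\rangle+\|Yx+Zy\|^2 .
$$

All three terms are nonnegative. Since $I-Z\succeq(1+\rho)^{-1}I$, the second gives $\|Zy\|^2\le\langle y,Zy\rangle\le C\delta$. The third then gives $\|Yx\|^2\le C\delta$, and adding the first gives $\langle x,Yx\rangle\le C\delta$. Finally,

$$
\tfrac{\rho}{1+\rho}\langle x,Hx\rangle\le\langle x,Zx\rangle\le2\langle y,Zy\rangle+8\|Yx\|^2\le C\delta .
$$

(b) Direct expansion gives

$$
I-P=Y+\gamma WH,\qquad (I+\rho H)(I-R)=Y+\rho HW. \tag{7}
$$

If $Ax=0$, then $Hx=0$ and $HWx=-HYx$, and the claim follows.

(c) Part (a) gives $\tau\le2/(1-\|T\|)\le C/\eta$. For the converse, note that

$$
\|(I-T)^{-1}\|\le\sum_{k\ge0}\|T^k\|\le2\tau .
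$$

Let $\theta$ be $\gamma$ for ISTA and $\rho$ for ADMM. Suppose first that $W$ is invertible. The operator $G=W^{-1}Y+\theta H$ is self-adjoint and positive definite. By (7), its inverse is $(I-P)^{-1}W$ or $W(I-R)^{-1}(I+\rho H)^{-1}$, respectively. Thus $\|G^{-1}\|\le\|(I-T)^{-1}\|$. Testing $G$ on $Wx$ gives

$$
\|Wx\|^2\le\|(I-T)^{-1}\|\,\big(\langle Wx,Yx\rangle+\theta\langle Wx,HWx\rangle\big).
$$

This extends to singular $W$ by applying it to $(1-\varepsilon)W+\varepsilon I$ and letting $\varepsilon\downarrow0$.

Take a unit eigenvector $x$ of $Y+H$ for $\eta$. Then $\|Wx\|^2\ge1-2\eta$ and $\langle Wx,Yx\rangle\le\eta$, while

$$
\langle Wx,HWx\rangle\le2\langle x,Hx\rangle+2\|Yx\|^2\le2\eta .
$$

Hence $1-2\eta\le2\tau(1+2\theta)\eta$. Since $\tau\ge1$, we obtain $\tau\ge1/(4(1+\theta)\eta)$. ∎

### B. Proof of Theorem 4

If $\mathcal Z$ is empty, then $\eta_1\ge\min|\hat g|^2$, and Lemma 1(c) applies.

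We use two standard estimates [16, Ch. VIII], [17]. Let $f$ be smooth and real, with $|f^{(j)}|\ge1$ on an interval. For $j\ge1$, the subset where $|f|\le\varepsilon$ has length at most $C_j\varepsilon^{1/j}$. For $j\ge2$, van der Corput's lemma gives $|\int e^{i\lambda f}\chi|\le C_j\lambda^{-1/j}\|\chi'\|_1$ for $\lambda>0$ and smooth $\chi$ compactly supported in the interval.

Fix a smooth, compactly supported $\phi:\mathbb R^2\to[0,1]$ that equals one on $[-2,2]^2$.

*A criterion for (U).* Let $\Sigma_\varepsilon=\{|\hat g|\le\varepsilon\}$. Let $\Psi$ be the orthogonal projection of $\ell^2(\mathbb Z^2)$ onto these frequencies, and let $\psi$ be its convolution kernel. If $\|1_F\Psi1_F\|\le1/4$, Parseval's identity gives

$$
\|x\|^2\le\varepsilon^{-2}\|Bx\|^2+\|\Psi x\|^2\le\varepsilon^{-2}\|Bx\|^2+\tfrac12\|x\|^2+2\|x1_{F^c}\|^2 .
$$

So (U) holds if this norm bound is valid for $|F|\le k$ and $\varepsilon=ck^{-\nu/2}$.

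*General blurs and case 1.* Since $|\psi|\le|\Sigma_\varepsilon|$, we have $\|1_F\Psi1_F\|\le k|\Sigma_\varepsilon|$. The function $|\hat g|^2$ is analytic and not identically zero. At each zero, some directional derivative of finite order is therefore nonzero. The sublevel estimate, Fubini's theorem and compactness give $|\Sigma_\varepsilon|\le C\varepsilon^\delta$ for some $\delta>0$. Thus (U) holds with $\nu=2/\delta$. In case 1, the inverse function theorem gives $\delta=2$.

*Case 2.* Near each point of $\mathcal Z$, choose smooth coordinates $(y,\zeta)$ with $y=\hat g(\omega)$. For every unit vector $\theta$, the contact hypothesis makes some $\partial_\zeta^j(\theta\cdot\omega)$, $1\le j\le m$, nonzero at that point. It remains nonzero for nearby $(y,\zeta,\theta)$.

Use compactness and a partition of unity. Apply van der Corput's lemma in $\zeta$, or integration by parts if $j=1$, and integrate over $|y|\le\varepsilon$. For small $\varepsilon$ this gives

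$$
|\psi(p)|\le C\varepsilon|p|^{-1/m}\qquad(p\ne0).
$$

For $L\ge1$, split $\psi$ into $\psi\,\phi(\cdot/L)$ and a remainder. The remainder is bounded by $C\varepsilon L^{-1/m}$, so it contributes at most $Ck\varepsilon L^{-1/m}$ to $\|1_F\Psi1_F\|$.

The multiplier of the first part is the convolution of $1_{\Sigma_\varepsilon}$ with a function bounded by $CL^2(1+L|\omega|)^{-3}$. The set $\Sigma_\varepsilon$ meets each disc of radius $d$ in area at most $C\varepsilon d$. Summing over dyadic annuli bounds this multiplier by $C\varepsilon L$.

Taking $L=k^{m/(m+1)}$, we obtain $\|1_F\Psi1_F\|\le C\varepsilon k^{m/(m+1)}$. The criterion gives (U) with $\nu=2m/(m+1)$.

*Case 3.* Let $(\Delta_ix)_p=x_p-x_{p+le_i}$, where $e_1,e_2$ are the coordinate vectors. The identity $1-z^l=(1-z)(1+\dots+z^{l-1})$ gives $\|\Delta_1\Delta_2x\|\le4l^2\|Bx\|$. The cosets of $l\mathbb Z^2$ decouple, so we work on one coset and rescale the step to one.

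Put $x^\circ=x1_{F^c}$. For $p\in F$, let $\mathrm{row}(p)$ and $\mathrm{col}(p)$ count the points of $F$ in its row and column, and let $m_p$ be the smaller count. A row and a column share at most one point, so $\sum_{p\in F}\mathrm{row}(p)\,\mathrm{col}(p)\le k^2$. By Cauchy–Schwarz,

$$
\sum_{p\in F}m_p\le k^{3/2}.
$$

Fix $p\in F$ and suppose $m_p=\mathrm{col}(p)$; the other case is symmetric. Telescope upward until leaving $F$. This writes $x_p$ as one entry of $x^\circ$ plus at most $m_p$ entries of $\Delta_2x$, lying in distinct rows.

Telescope each of those entries to the right until leaving $F'=F\cup(F-e_2)$. Outside $F'$ we have $\Delta_2x=\Delta_2x^\circ$. Thus $x_p$ is a sum of at most $2k$ distinct entries of $\Delta_1\Delta_2x$, at most $m_p$ distinct entries of $\Delta_2x^\circ$, and one entry of $x^\circ$. Hence

$$
|x_p|\le\sqrt{2k}\,\|\Delta_1\Delta_2x\|+3\sqrt{m_p}\,\|x^\circ\| .
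$$

Squaring and summing over $F$ gives

$$
\|x1_F\|^2\le4k^2\|\Delta_1\Delta_2x\|^2+18k^{3/2}\|x^\circ\|^2,
$$

which proves (U) with $\nu=2$.

*Property (L).* For $\omega_0\in\mathcal Z$, orthonormal vectors $\theta_1,\theta_2$, and lengths $l_1,l_2\ge1$, put

$$
x_p=e^{ip\cdot\omega_0}\,\phi(p\cdot\theta_1/l_1,\ p\cdot\theta_2/l_2).
$$

Both $x$ and $Bx$ are supported on at most $Cl_1l_2$ pixels, and $\|x\|^2\ge cl_1l_2$. Write $f(y)=\hat g(\omega_0+y_1\theta_1+y_2\theta_2)$. Fourier inversion for $\phi$ bounds each entry of $Bx$ and gives

$$
\frac{\|Bx\|}{\|x\|}\le C\int_{\mathbb R^2}|f(y_1/l_1,y_2/l_2)|\,|\hat\phi(y)|\,dy .
$$

We make the following choices.

- In case 1, $|f(y)|\le C|y|$. Take $l_1=l_2=c\sqrt k$.
- In case 2, take a point with order of contact $m$, and let $\theta_1$ be the normal there. Then $|f(y)|\le C(|y_1|+|y_2|^m)$. Take $l_1=ck^{m/(m+1)}$ and $l_2=k^{1/(m+1)}$.
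- In case 3, take $\omega_0=(2\pi/l,0)$ and $\theta_1=e_1$. Then $|f(y)|\le C|y_1|$. Take $l_1=ck$ and $l_2=1$.

In each case $\|Bx\|\le Ck^{-\nu/2}\|x\|$. For small $c$ and large $k$, the support has size and diameter at most $k$. Since $B$ is real, the real or the imaginary part of $x$ is nonzero and satisfies the same bound. ∎
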